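# Edge Processes for Distributed Inference: Corrected Mixing Times on the 2-d Torus with Short Proofs

Claude

*Autonomous unpublished manuscript*

*Abstract* – Zhang and Dai stated that the edge process on an $n\times n$ torus, with turning probability $q/n\le 1/3$ and $q\to\infty$, mixes in $O(\sqrt q\,n)$ steps. This statement is false, so it has no proof, simple or otherwise. We prove the sharp replacement: for every $0<q\le n/3$ and every fixed accuracy $\varepsilon<1/2$, the mixing time is $\Theta(n\max\{q,1/q\})$, where mixing is measured within a parity class if $n$ is even. The lower bound is a second-moment computation, and the upper bound is an elementary coupling. We then show that the mixed vertex-edge process, with a fixed turning probability and a uniform choice of direction at gateway nodes, mixes in $\Theta(n^2)$ steps for every cluster size.

## I. INTRODUCTION

Many distributed inference algorithms are linear iterations governed by a random walk on the network. Mean field updates give a walk on nodes, called a *vertex process*. Belief propagation and consensus propagation give a non-backtracking walk on directed edges, called an *edge process*. Structured variational methods use the second inside clusters and the first between them.

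Zhang and Dai [1] state two bounds for these walks on the $n\times n$ torus. Their Theorem 1 gives mixing time $O(\sqrt q\,n)$ for the edge process with turning probability $q/n\le1/3$, where $q\to\infty$. Their Theorem 2 gives $O(\sqrt s\,n^{3/2})$ for the mixed process with $s\times s$ clusters and constant turning probability. The first bound was offered as confirmation of a conjecture of Moallemi and Van Roy [2].

We show that the first bound fails for every admissible $q\to\infty$, and that the true order is $qn$. The conjecture of [2] also fails in two dimensions. The second bound fails for $s=o(n^{1/5})$ whatever rule is used at the gateways, and for all $s=o(n)$ under the uniform rule. None of these failures is an artifact of periodicity.

Ballistic mixing at turning probabilities of order $1/n$ was established in one dimension by Diaconis, Holmes and Neal [3], and on the square grid by Li, Zhang and Dai [4]. Hildebrand's preprint [5], which we have not consulted, studies the one-dimensional chain further. At turning probability $1/3$, diffusive behavior is known from the spectral analyses of Alon et al. [6] and of Fitzner and van der Hofstad [7], so our negative conclusions in that case are implicit in their work. See also [8] for message-passing gossip. Eberle and Lörler [9] recently bounded the $L^2$ relaxation time of a related continuous-time lifted walk, using singular value gaps. We know of no earlier proof of the total variation result for the full range of $q$.

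Our upper bound for the edge process rests on one observation. Two walks can follow the same sequence of directions, and cancel their initial offset by dividing the same total time differently among those directions. This needs no central or local limit theorem, Chernoff bound, fill time or diagonalization. Splitting a path at its turns is already done in [1] and [3], and couplings that rearrange run lengths were used for telegraph processes by Fontbona, Guérin and Malrieu [10]. For the mixed process we combine two standard ideas: separating a function from its average over directions, as in hypocoercivity [9], [11], and Nash's argument [12].

Section II defines the walks. Section III determines the mixing time of the edge process. Section IV treats the mixed process and its message cost, and Section V concludes.

## II. RANDOM WALK MODELS AND PROBLEM FORMULATION

### A. Vertex, Edge and Mixed Process

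Let $n\ge3$. A state $z=(x,v)$ is the directed edge that arrives at node $x\in\mathbb Z_n^2$ in direction $v\in\{\pm e_1,\pm e_2\}$. Each node carries a doubly stochastic $4\times4$ matrix $R_x$, and the walk $(X_t,V_t)$ has transition probabilities

$$P\big((x,v),(x+w,w)\big)=R_x(v,w). \tag{1}$$

The matrix $P$ is doubly stochastic, so the uniform distribution $U$ is stationary.

The *edge process* with turning probability $p=q/n\in(0,1/3]$ uses the following matrix at every node:

$$R(v,w)=\begin{cases}1-2p,& w=v,\\ p,& w\perp v,\\ 0,& w=-v.\end{cases} \tag{2}$$

This is the chain of [1, Section III], with the states relabeled. The *vertex process*, in which $X_t$ is a simple random walk, has $R_x(v,w)=1/4$.

For the *mixed process*, let $s$ divide $n$ and cut the torus into $s^2$ squares of side $n/s$. A *gateway* is a node with a neighbor in another square. Non-gateway nodes use (2). Since [1] gives no explicit transition matrix at gateways, we must choose one. We take the vertex rule $R_x(v,w)=1/4$ and call it the *uniform rule*. Then $s=1$ gives the edge process and $s=n$ gives the vertex process, as [1] requires. Proposition 1 covers arbitrary gateway rules.

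### B. Parity and Mixing Time

For even $n$, the parity of $x_1+x_2$ changes at every step, so the walk never comes closer to $U$ than total variation distance $1/2$. We remove this obstruction as follows.

Call two states *compatible* if $n$ is odd, or if their nodes have the same parity. Let $U_z$ be uniform on the states compatible with $z$, and put $U_{z,t}=U_zP^t$. Thus $U_{z,t}=U$ for odd $n$. For even $n$, it is uniform on the parity class occupied at time $t$. Define

$$d(t)=\max_z\|P^t(z,\cdot)-U_{z,t}\|_{\rm TV},\qquad t_{\rm mix}(\varepsilon)=\min\{t:d(t)\le\varepsilon\}.$$

For odd $n$ this is exactly the mixing time of [1].

We use one standard reduction [13]. If $\|P^{t_0}(z,\cdot)-P^{t_0}(z',\cdot)\|_{\rm TV}\le1/2$ for all compatible $z,z'$, then

$$t_{\rm mix}(\varepsilon)\le t_0\lceil\log_2(1/\varepsilon)\rceil. \tag{3}$$

Indeed, compatible walks stay compatible. Coupling them optimally in each of $j$ blocks of length $t_0$ leaves them apart with probability at most $2^{-j}$. Averaging $z'$ over $U_z$ gives $d(jt_0)\le2^{-j}$.

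## III. CONVERGENCE RATE OF THE EDGE PROCESS

The first lemma already refutes [1, Theorem 1].

**Lemma 1:** For the edge process, every starting state $z$ and every $t\ge0$,

$$2\|P^t(z,\cdot)-U_{z,t}\|_{\rm TV}\ \ge\ \max\Big\{1-\frac{2\pi^2t}{qn},\ 1-\frac{2qt}{n}\Big\}.$$

*Proof:* Let $\Delta_t=V_1+\dots+V_t\in\mathbb Z^2$ be the displacement. By (2), $E[V_{j+1}\mid V_j]=(1-2p)V_j$. Hence

$$E|\Delta_t|^2=\sum_{i,j=1}^t(1-2p)^{|i-j|}\le \frac tp .$$

Since $\cos u\ge1-u^2/2$,

$$E\cos\frac{2\pi\,\Delta_t\cdot e_1}{n}\ \ge\ 1-\frac{2\pi^2t}{pn^2}. \tag{4}$$

Also $E[V_t\cdot V_0]=(1-2p)^t\ge1-2pt$. Write $z=(x,v)$. These two expectations are the means, under $P^t(z,\cdot)$, of the functions $(y,w)\mapsto\cos(2\pi(y_1-x_1)/n)$ and $(y,w)\mapsto w\cdot v$. Both functions are bounded by $1$ in absolute value and have mean zero under $U_{z,t}$. ∎

For the upper bound, put $r=2p$ and $Q=\max\{q,1\}$. Let $G_k$ be a sum of $k$ independent geometric variables on $\{1,2,\dots\}$ with success probability $r$. This is the total length of $k$ straight runs of the walk. For large $k$, its law changes little under a shift.

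**Lemma 2:** For all integers $k\ge0$ and $|h|\le n$, the laws of $G_k$ and $G_k+h$ are at total variation distance at most $3Q/\sqrt{k+1}$.

*Proof:* The bound exceeds $1$ for $k\le1$, so let $j=k-1\ge1$. Write

$$f_k(m)=\Pr(G_k=m)=\binom{m-1}{k-1}r^k(1-r)^{m-k}\quad(m\ge k),$$

with $f_k(m)=0$ for $m<k$. Conditioning on the first trial gives $f_k(m+1)=rf_j(m)+(1-r)f_k(m)$. Therefore

$$f_k(m+1)-f_k(m)=r\big(f_j(m)-f_k(m)\big)=rf_j(m)\,\frac{j-rm}{j(1-r)} .$$

The variable $rG_j$ has mean $j$ and variance $j(1-r)$, and $1-r\ge1/3$. So the distance for a unit shift is

$$\frac{p\,E|j-rG_j|}{j(1-r)}\le\frac{p}{\sqrt{j(1-r)}}\le\frac{3p}{\sqrt{k+1}} .$$

The triangle inequality and $|h|p\le Q$ finish the proof. ∎

**Lemma 3:** For the edge process, if $z,z'$ are compatible and $t\ge10400\,Q^2/p$, then $\|P^t(z,\cdot)-P^t(z',\cdot)\|_{\rm TV}\le1/2$.

*Proof:* We couple the two walks, matching first their directions and then their positions.

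*Directions.* Because $1-2p\ge p$, any two rows of $R$ share mass at least $2p$. We can therefore make the directions agree at a stopping time $\sigma$ with $E\sigma\le1/(2p)$. Condition on the history up to $\sigma$, and let the two states at that time be $(x,v)$ and $(x',v)$.

These states are compatible, so $x-x'$ has a representative $(a,b)\in\mathbb Z^2$ with $a+b$ even and $|a|,|b|\le n$. To find one, take $0\le a,b<n$ and subtract $n$ from $a$ if $a+b$ is odd, which can happen only for odd $n$. Define the integers

$$h_{e_1}=\frac{a-b}2,\qquad h_{-e_1}=-\frac{a+b}2,\qquad h_{e_2}=b,\qquad h_{-e_2}=0 .$$

They satisfy

$$|h_w|\le n,\qquad \sum_w h_w=0,\qquad \sum_w h_w\,w=(a,b). \tag{5}$$

*Positions.* After time $\sigma$, each path consists of a possibly empty stretch in direction $v$, followed by straight runs numbered $1,2,\dots$. The runs alternate between the two axes and have independent fair signs. Their lengths are independent copies of $G_1$, independent of the signs and of the initial stretch.

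Let $K=\lfloor2592\,Q^2\rfloor$. Give the two walks the same initial stretch, the same run directions, and the same run lengths after run $2K$. Among runs $1,\dots,2K$, the number $N_w$ in direction $w$ is $\mathrm{Binomial}(K,1/2)$. Let $B_w$ and $B'_w$ be the total lengths of these $N_w$ runs in the first and second walk.

Given the directions, the four totals of one walk are independent and are distributed as $G_{N_w}$. Independently for each $w$, couple $B_w$ and $B'_w$ so as to maximize the probability that

$$B'_w=B_w+h_w. \tag{6}$$

Then draw the individual run lengths of each walk from their conditional law given its totals. Each walk has the correct law.

Suppose (6) holds for all $w$. By (5), the two walks finish run $2K$ at the same time and at the same node, and they coincide from then on. At most three of the $h_w$ are nonzero, and $E[1/(N_w+1)]\le2/(K+1)$. By Lemma 2 and Jensen's inequality, (6) fails for some $w$ with probability at most

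$$9Q\sqrt{2/(K+1)}\le1/4 .$$

Counting from time $0$, the first walk finishes run $2K$ at a time $\tau$ with

$$E\tau\le\frac{2K+2}{2p}\le\frac{2600\,Q^2}{p}.$$

Markov's inequality gives $\Pr(\tau>t)\le1/4$. The walks therefore differ at time $t$ with probability at most $1/2$. ∎

Since $Q^2/p=n\max\{q,1/q\}$, Lemmas 1 and 3 together with (3) give the main result.

**Theorem 1:** Let $n\ge3$, $0<q\le n/3$ and $0<\varepsilon<1/2$. With the parity convention of Section II.B, the edge process with turning probability $q/n$ satisfies

$$\frac{1-2\varepsilon}{20}\,n\max\{q,1/q\}\ \le\ t_{\rm mix}(\varepsilon)\ \le\ 11000\,n\max\{q,1/q\}\,\lceil\log_2(1/\varepsilon)\rceil .$$

For fixed $\varepsilon<1/2$, the estimate $O(\sqrt q\,n)$ thus holds exactly when $q=\Theta(1)$, a case that [1] excludes.

The error in [1] enters in its Lemma 3. There the signed run lengths are treated as uniform on a range of order $n/q^{3/4}$, with variance of order $n^2/q^{3/2}$. But $n/q^{3/4}$ is only an upper cutoff, and the mean square of a run length is of order $n^2/q^2$. Crossing the torus therefore takes order $q^2$ runs rather than $q^{3/2}$. The same variance is reused in [1, Lemma 4], on which [1, Theorem 2] depends.

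The conjecture of [2] concerns a different quantity, the Cesàro mixing time

$$\tau^\star=\sup_{t\ge0}\Big\|\sum_{j=0}^t(P^j-P^\star)\Big\|_{2\to2},$$

where $p=1/3$ and $P^\star$ is the Cesàro limit of the powers of $P$. (The matrix in [2] is the transpose of ours, which does not affect the norm.) On the $n\times n$ torus, [2, Conjecture 1] predicts $\tau^\star=\Theta(n^{3/2})$.

**Corollary 1:** For $n\ge3$ and $p=1/3$, we have $\tau^\star\ge n^2/(24\pi^2)$.

*Proof:* Let $f(x,v)=e^{2\pi ix_1/n}$, a unit vector in $L^2(U)$. Theorem 1 gives $P^jf\to0$, so $P^\star f=0$. By (4), $\mathrm{Re}\langle P^jf,f\rangle\ge1/2$ for $0\le j\le n^2/(12\pi^2)$. Sum over these $j$. ∎

## IV. PERFORMANCE-COMPLEXITY ANALYSIS FOR THE MIXED PROCESS

In the mixed process the run lengths depend on position, so we use an energy argument. It applies to any chain (1), with doubly stochastic $R_x$, for which some $\gamma\in(0,1]$ satisfies

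$$|aR_x|^2\le(1-\gamma)|a|^2\quad\text{for all } x \text{ and all row vectors } a \text{ with sum zero}. \tag{7}$$

The matrix (2) is symmetric with eigenvalues $1,\,1-2p,\,1-2p,\,1-4p$, and $|1-4p|\le1-2p$. The uniform rule sends every zero-sum vector to zero. So the mixed process satisfies (7) with $\gamma=4p(1-p)$, for every $s$.

Norms and inner products below are those of $L^2(U)$. For a function $g$ on states, write

$$\bar g(x)=\tfrac14\sum_v g(x,v),\qquad g^\perp=g-\bar g .$$

This decomposition is orthogonal. Densities evolve under the operator $T=SM$, where

$$(Mg)(x,w)=\sum_vg(x,v)R_x(v,w),\qquad (Sg)(x,w)=g(x-w,w).$$

The shift $S$ is unitary. The operator $M$ fixes $\bar g$, and $Mg^\perp$ has average zero at every node. Hence (7) gives

$$\gamma\|g^\perp\|^2\le\|g\|^2-\|Tg\|^2. \tag{8}$$

**Lemma 4:** Under (7), for $0<\varepsilon<1/2$,

$$t_{\rm mix}(\varepsilon)\ge\frac{(1-2\varepsilon)^2}{16\pi^2}\,\gamma n^2.$$

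*Proof:* Put $\theta=2\pi/n$, $f(x,v)=e^{i\theta x_1}$, $g_j=T^jf$ and $h=S^{-1}f-f$. Then $|h|\le\theta$ and $|\bar h|=(1-\cos\theta)/2\le\theta^2/4$. Since $f$ depends only on position, $\langle g_j,f\rangle=\langle Mg_j,f\rangle$. Thus

$$|\langle g_{j+1}-g_j,f\rangle|=|\langle Mg_j,h\rangle|=\big|\langle\bar g_j,\bar h\rangle+\langle Mg_j^\perp,h\rangle\big|\le\frac{\theta^2}4+\theta\|g_j^\perp\| .$$

By (8), $\sum_j\|g_j^\perp\|^2\le1/\gamma$. Put $y=\theta\sqrt{t/\gamma}$. Summing over $j<t$ and applying the Cauchy–Schwarz inequality gives

$$|1-\langle g_t,f\rangle|\le y^2/4+y .$$

On the other hand, $f$ has mean zero under every $U_{z,t}$, so $|\langle g_t,f\rangle|=|\langle f,P^tf\rangle|\le2d(t)$. Hence $d(t)\le\varepsilon$ forces $y\ge(1-2\varepsilon)/2$, which is the claim. ∎

**Lemma 5:** Under (7), $d(2j)\le1/4$ for every integer $j\ge768\,n^2/\gamma$.

*Proof:* Fix $z$. Let $g_t$ be the density of $P^t(z,\cdot)-U_{z,t}$ with respect to $U$, and put $u_t=\|g_t\|^2$. Then $g_{t+1}=Tg_t$ and $u_{t+1}\le u_t\le4n^2$.

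Let $A$ be the operator that averages over the four neighbors of a node. The average of $S\bar g_t$ over directions is $A\bar g_t$. Also $S\bar g_t=g_{t+1}-SMg_t^\perp$, so $\|(S\bar g_t)^\perp\|\le\|g_{t+1}^\perp\|+\|g_t^\perp\|$. With (8), this yields

$$u_t-\|A\bar g_t\|^2=\|g_t^\perp\|^2+\|(S\bar g_t)^\perp\|^2\le3\big(\|g_t^\perp\|^2+\|g_{t+1}^\perp\|^2\big)\le\frac3\gamma(u_t-u_{t+2}). \tag{9}$$

We now bound the left side from below. The character $e^{2\pi ik\cdot x/n}$ is an eigenfunction of $A$ with eigenvalue

$$\lambda_k=\tfrac12\big(\cos(2\pi k_1/n)+\cos(2\pi k_2/n)\big).$$

Let $c_k$ be the corresponding coefficient of $\bar g_t$. If $|\lambda_k|=1$, the character is the constant or the parity character, and $c_k=0$. Every other character has mean zero under $U_{z,t}$, so $|c_k|\le1$.

Choosing representatives $k\in[-n/2,n/2]^2$ and $k\in[0,n)^2$, respectively, we have

$$1-\lambda_k\ge\frac{|2k|^2}{n^2},\qquad 1+\lambda_k\ge\frac{|2k-(n,n)|^2}{n^2}.$$

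At most $8\rho^2$ nonzero vectors in $\mathbb Z^2$ have length at most $\rho$. So for $0<\delta\le1$, at most $16\delta n^2$ frequencies satisfy $1-\delta<\lambda_k^2<1$. Consequently

$$\|A\bar g_t\|^2=\sum_k\lambda_k^2|c_k|^2\le(1-\delta)u_t+16\delta^2n^2 .$$

We may assume $u_{2j}>0$. For $t\le2j-2$, take $\delta=u_t/(32n^2)$ and substitute in (9). This gives

$$u_t-u_{t+2}\ge\frac{\gamma u_t^2}{192n^2},\qquad\text{and so}\qquad\frac1{u_{t+2}}-\frac1{u_t}\ge\frac{\gamma}{192n^2}.$$

Thus $u_{2j}\le192n^2/(\gamma j)\le1/4$. The total variation distance is at most $\frac12\sqrt{u_{2j}}\le1/4$. ∎

Compatible states have the same $U_{z,t}$, so Lemma 5 supplies the hypothesis of (3). Together with Lemma 4, this proves the following.

**Theorem 2:** Let $n\ge3$, let $s$ divide $n$, and let $0<p\le1/3$ and $0<\varepsilon<1/2$. Put $\gamma=4p(1-p)$. With the parity convention of Section II.B, the mixed process with the uniform gateway rule satisfies

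$$\frac{(1-2\varepsilon)^2}{16\pi^2}\,\gamma n^2\ \le\ t_{\rm mix}(\varepsilon)\ \le\ \frac{1540\,n^2}{\gamma}\,\lceil\log_2(1/\varepsilon)\rceil .$$

In particular, for fixed $p$ and $\varepsilon$, its mixing time is $\Theta(n^2)$ uniformly in $s$.

This contradicts the bound $O(\sqrt s\,n^{3/2})$ whenever $s=o(n)$. No other gateway rule can restore that bound in general, as the next statement shows.

**Proposition 1:** Let $s\ge2$ and $\ell=n/s\ge8+4/p$. Consider any Markov chain that moves as the edge process until it reaches a gateway. There are two compatible starting states whose laws are at total variation distance at least $3/4$ at all times $t\le p\ell^2/128$.

*Proof:* Choose compatible states in different clusters, each at distance at least $\ell/2-2$ from all gateways. For the edge process,

$$Y_t=\Delta_t+\frac{1-2p}{2p}(V_t-V_0)$$

is a martingale. Its increments $(V_{t+1}-(1-2p)V_t)/(2p)$ have mean square $(1-p)/p$. Doob's inequality gives

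$$\Pr\Big(\max_{j\le t}|Y_j|\ge\ell/4\Big)\le\frac{16t}{p\ell^2}\le\frac18 .$$

Outside this event, $|\Delta_j|<\ell/4+1/p\le\ell/2-2$ for all $j\le t$, so no gateway is reached. Each walk is therefore still in its own cluster with probability at least $7/8$. ∎

These two laws cannot both lie within $1/4$ of one distribution. For fixed $p$, mixing to accuracy $1/4$ thus takes $\Omega(n^2/s^2)$ steps under any gateway rule, with the case $s=1$ covered by Theorem 1. This is of larger order than $\sqrt s\,n^{3/2}$ when $s=o(n^{1/5})$.

Finally, [1] counts $8n^2-4ns$ transmitted values per iteration, a number between $4n^2$ and $8n^2$. Under the uniform rule with fixed $p$, the cluster size therefore changes both the message cost and the mixing time by constant factors only. This conclusion concerns the Markov chain used in [1] to measure performance. The inference iteration also contains coefficient matrices that may damp errors, and we make no claim about their effect.

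## V. CONCLUSIONS

The two mixing bounds of [1] do not hold as stated. With parity accounted for, the edge process on the 2-d torus mixes in $\Theta(n\max\{q,1/q\})$ steps, and a second moment and a coupling of run lengths suffice to prove it. With a fixed turning probability and uniform gateways, the mixed process needs $\Theta(n^2)$ steps for every cluster size. For the edge process, forbidding backtracking does not by itself improve the order of the mixing time: an improvement requires the turning probability to tend to zero.

## REFERENCES

[1] Y. Zhang and H. Dai, "Structured variational methods for distributed inference: Convergence analysis and performance-complexity tradeoff," *IEEE International Symposium on Information Theory*, 2009.

[2] C. C. Moallemi and B. Van Roy, "Consensus propagation," *IEEE Trans. Inform. Theory*, vol. 52, no. 11, pp. 4753–4766, 2006.

[3] P. Diaconis, S. Holmes and R. M. Neal, "Analysis of a nonreversible Markov chain sampler," *Ann. Appl. Probab.*, vol. 10, no. 3, pp. 726–752, 2000.

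[4] W. Li, Y. Zhang and H. Dai, "Location-aided fast distributed consensus in wireless networks," arXiv:0707.0500.

[5] M. Hildebrand, "Rates of convergence of the Diaconis-Holmes-Neal Markov chain sampler," preprint, as cited in [1].

[6] N. Alon, I. Benjamini, E. Lubetzky and S. Sodin, "Non-backtracking random walks mix faster," arXiv:math/0610550.

[7] R. Fitzner and R. van der Hofstad, "Non-backtracking random walk," arXiv:1212.6390.

[8] R. Berthier, F. Bach and P. Gaillard, "Accelerated gossip in networks of given dimension using Jacobi polynomial iterations," arXiv:1805.08531.

[9] A. Eberle and F. Lörler, "Relaxation times of non-reversible Markov processes," arXiv:2607.10801, 2026.

[10] J. Fontbona, H. Guérin and F. Malrieu, "Quantitative estimates for the long time behavior of an ergodic variant of the telegraph process," arXiv:1006.0982.

[11] J. Dolbeault, C. Mouhot and C. Schmeiser, "Hypocoercivity for linear kinetic equations conserving mass," *Trans. Amer. Math. Soc.*, vol. 367, 2015.

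[12] P. Diaconis and L. Saloff-Coste, "Nash inequalities for finite Markov chains," *J. Theoret. Probab.*, vol. 9, 1996.

[13] D. A. Levin, Y. Peres and E. L. Wilmer, *Markov Chains and Mixing Times*. American Mathematical Society, 2008.
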